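# A Sum-of-Squares Proof of a Stationarity Theorem in Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of De Marchi, Dreves, Gerdts, Gottschalk and Rogovs on fitting basis functions to the Fischer–Burmeister form of parametric KKT conditions. Its hypotheses are full column rank of the collocation matrix, linearly independent equality constraint gradients, and a positive semidefinite Hessian of the Lagrangian that is definite on the common kernel of the constraint Jacobians. Its conclusion is that a stationary point of the least-squares residual yields a KKT point at every test parameter. A classical factorization shows that the inequality constraints contribute an explicit sum of squares to the stationarity conditions. This replaces the sign and case analysis of earlier proofs. The argument uses only ordinary differentiation and also gives the two variants of the theorem.

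**Keywords** Parametric optimization · Fischer–Burmeister function · Stationary points · Global minima

**Mathematics Subject Classification** 90C31 · 90C33

## 1 Introduction

This note is concerned with approximating the KKT points of a nonlinear program as functions of a parameter. De Marchi et al. [1] write the KKT conditions as equations by means of the Fischer–Burmeister function $\varphi$ from [6], insert a linear combination of radial basis functions, and minimize the squared residual over finitely many test parameters. Their main result [1, Theorem 3.1] says that, under rank and definiteness assumptions, the residual vanishes at every stationary point.

Results of this type are usually proved in one of two ways. The first is a sign analysis. One shows that the two partial derivatives of $\varphi^2$ never have opposite signs, and then determines where either of them can vanish. Geiger and Kanzow [7] argue in this way for monotone complementarity problems, and Facchinei, Fischer and Kanzow [4] for KKT systems. The latter work is the closest predecessor of the theorem. The proof in [1] also takes this route, with the gradient expressed through generalized Jacobians as in [4, 5].

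The second way is to write the gradient as a nonsingular matrix times the residual, see [8] for quadratic programs. In our setting the Jacobian can be singular (Example 3.1). One can alter the entries that multiply zero residuals, compare [3], but this needs the same sign analysis. Smoothing $\varphi$, as in [10], makes the signs strict but changes the equations.

We replace the sign analysis by the identity

$$
(r-a)(r-b)=\tfrac12(r-a-b)^2\qquad\text{for } r^2=a^2+b^2 .
$$

The left side occurs in the product of the partial derivatives of $\varphi$, and the right side is $\frac12\varphi(a,b)^2$. Stationarity therefore gives a single scalar equation in which every complementarity residual appears inside a square, and one reads off that they all vanish. We never need the sign or the zero set of a partial derivative, a generalized Jacobian, or a block matrix. No result from the literature is invoked.

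Testing the stationarity conditions with the gradient of the Lagrangian, and the final use of the definiteness and rank assumptions, are taken from [1, 4]. Differentiating $\varphi^2$ directly is as in [7]. The identity is familiar from the construction of Pythagorean triples, see [2, Chap. IV], and the algebraic equation satisfied by $\varphi$ is also exploited in [9] to study the stability of multiplier dynamics. Our contribution is the use of the identity in the stationarity proof, leading to equation (10) below, which we have not seen elsewhere.

Section 2 fixes the notation. Section 3 contains the proof of the theorem, two examples, and the variants [1, Theorems 3.2 and 3.3]. We close in Sect. 4.

## 2 Problem Setting

For a parameter $p\in\mathbb R^{n_p}$ we study

$$
\min_{x\in\mathbb R^{n_x}} f(x,p)\quad\text{s.t.}\quad h(x,p)=0,\quad g(x,p)\le 0, \tag{1}
$$

where $f,g,h$ take values in $\mathbb R,\mathbb R^{n_g},\mathbb R^{n_h}$ and are twice differentiable in $x$. We write $J_x$ for the Jacobian with respect to $x$ and $\nabla_x$ for its transpose. Put $m:=n_x+n_g+n_h$, $z:=(x,\lambda,\mu)\in\mathbb R^m$, and

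$$
L(z,p):=f(x,p)+\lambda^\top g(x,p)+\mu^\top h(x,p).
$$

The Fischer–Burmeister function

$$
\varphi(a,b):=\sqrt{a^2+b^2}-a-b \tag{2}
$$

vanishes exactly when $a+b\ge0$ and $ab=0$, that is, when $a\ge 0$, $b\ge0$ and $ab=0$. Hence the KKT points of (1) are the zeros of

$$
F(z,p):=\begin{pmatrix}\nabla_xL(z,p)\\ h(x,p)\\ \big(\varphi(-g_j(x,p),\lambda_j)\big)_{j=1}^{n_g}\end{pmatrix}. \tag{3}
$$

Let a radial basis function $\Psi$, basis parameters $\hat p_1,\dots,\hat p_K$ and test parameters $p_1,\dots,p_N$ be given. We collect the weights, called $(\alpha^k,\beta^k,\gamma^k)$ in [1], as the columns $w^k$ of a matrix $W\in\mathbb R^{m\times K}$. The approximation and its residual are

$$
\tilde z(p):=\sum_{k=1}^K w^k\,\Psi(p,\hat p_k),\qquad
R(W):=\frac12\sum_{i=1}^N\|F(\tilde z(p_i),p_i)\|^2 . \tag{4}
$$

Thus $\tilde z(p_i)$ is the $i$th column of $WM$, where the collocation matrix $M\in\mathbb R^{K\times N}$ has the entries $M_{ki}:=\Psi(p_i,\hat p_k)$.

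## 3 Global Minima

We now turn to the stationary points of $R$. The condition on the basis functions is that of [1].

**Assumption 1** The matrix $M$ has full column rank.

Two formulas will be needed. For $(a,b)\in\mathbb R^2$ put $r:=\sqrt{a^2+b^2}$ and $q:=\varphi(a,b)/r$, with $q:=0$ at the origin. Then $\varphi^2$ is differentiable, and

$$
\nabla\big(\tfrac12\varphi^2\big)(a,b)=-q\,(r-a,\;r-b)^\top, \tag{5}
$$

$$
(r-a)(r-b)=\tfrac12\varphi(a,b)^2. \tag{6}
$$

Formula (5) is the chain rule away from the origin, and at the origin it follows from $\varphi^2\le 9r^2$. In (6), both sides expand to $r^2-(a+b)r+ab$.

The following is [1, Theorem 3.1].

**Theorem 3.1** *Suppose that Assumption 1 holds and that $W$ is a stationary point of $R$. Suppose further that at each point $(\tilde z(p_i),p_i)$, $i=1,\dots,N$,*

- *$\nabla^2_{xx}L$ is positive semidefinite, and $v^\top\nabla^2_{xx}L\,v>0$ whenever $v\ne0$, $J_xh\,v=0$ and $J_xg\,v=0$;*
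- *$\nabla_xh$ has full column rank.*

*Then $R(W)=0$. That is, $\tilde z(p_i)$ is a KKT point of (1) with $p=p_i$ for every $i$.*

*Proof* Fix $i$. Since $M$ has a left inverse, the linear map $W\mapsto WM$ is onto. We can therefore move $\tilde z(p_i)$ in any direction while the other test values stay fixed. Hence $\tilde z(p_i)$ is a stationary point of

$$
z\mapsto\tfrac12\|F(z,p_i)\|^2=\tfrac12\|\nabla_xL\|^2+\tfrac12\|h\|^2+\tfrac12\sum_j\varphi(-g_j,\lambda_j)^2 .
$$

At this point put $d:=\nabla_xL$ and $H:=\nabla_{xx}^2L$, and let $\varphi_j,r_j,q_j$ be the values of $\varphi,r,q$ at $(-g_j,\lambda_j)$. By (5), differentiation with respect to $\mu$, $\lambda_j$ and $x$ gives

$$
J_xh\,d=0, \tag{7}
$$

$$
\nabla_xg_j^\top d=q_j(r_j-\lambda_j), \tag{8}
$$

$$
Hd+(\nabla_xh)\,h+\sum_jq_j(r_j+g_j)\nabla_xg_j=0. \tag{9}
$$

Multiply (9) by $d^\top$ and insert (7) and (8). Since $(r_j+g_j)(r_j-\lambda_j)=\frac12\varphi_j^2$ by (6), we obtain

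$$
d^\top Hd+\frac12\sum_j(q_j\varphi_j)^2=0. \tag{10}
$$

As $H$ is positive semidefinite, every term is zero. Thus $d^\top Hd=0$ and, by the definition of $q$, $\varphi_j=q_j=0$ for all $j$. Now (7) and (8) read $J_xh\,d=0$ and $J_xg\,d=0$, so the definiteness assumption gives $d=0$. Then (9) reads $(\nabla_xh)\,h=0$, so $h=0$. Hence $F(\tilde z(p_i),p_i)=0$. $\square$

This completes the proof of the main result. Nothing below is needed for it.

**Remark 3.1** Equations (7)–(10) use only Assumption 1 and stationarity. Moreover, semidefiniteness is applied only to $d$, which satisfies (7). Theorem 3.1 therefore remains true if semidefiniteness is required only on $\ker J_xh$, the other hypotheses being unchanged.

One might hope to deduce the theorem from nonsingularity of the Jacobian of $F$. The first example shows that the hypotheses do not imply this. It corrects a comment following [1, Example 3.1], on which the proof in [1] does not depend.

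**Example 3.1** Take $f=\frac12x^2-px$ and $g=(x,2x)^\top$, without equality constraints. Then $H=1$, so both pointwise hypotheses of Theorem 3.1 hold everywhere. At $x=0$, $\lambda=(1,1)^\top$ the map $F$ is smooth, and

$$
J_zF=\begin{pmatrix}1&1&2\\1&0&0\\2&0&0\end{pmatrix}
$$

is singular. $\diamond$

The second example illustrates (10) at a stationary point with nonzero residual.

**Example 3.2** In [1, Example 3.2] one has $f=2x_1^2+3x_2^2+\frac{28}5x_1-px_2$ and $g=x_1^2+x_2^2-8$. At $x=(2,0)^\top$, $\lambda=-3$ we find

$$
d=(\tfrac85,-p)^\top,\quad H=\operatorname{diag}(-2,0),\quad r_1=5,\quad\varphi_1=4,\quad q_1=\tfrac45 .
$$

Equations (8) and (9) hold, and the two terms of (10) are $-\frac{128}{25}$ and $\frac{128}{25}$. $\diamond$

The same equations give [1, Theorem 3.2], in which definiteness is required on a set determined by the signs of the residuals.

**Theorem 3.2** *Theorem 3.1 remains true if its hypothesis on the Hessian is replaced by the following one. At each $(\tilde z(p_i),p_i)$ we have $v^\top\nabla^2_{xx}L\,v>0$ for all $v\ne0$ with*

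$$
J_xh\,v=0,\qquad \operatorname{sign}(\nabla_xg_j^\top v)=\operatorname{sign}\varphi(-g_j,\lambda_j),\quad j=1,\dots,n_g, \tag{11}
$$

*where $\operatorname{sign}0:=0$.*

*Proof* We always have $r_j-\lambda_j\ge0$, and by (6) the inequality is strict if $\varphi_j\neq0$. So (7) and (8) show that $v=d$ satisfies (11). Since $d^\top Hd\le0$ by (10), it follows that $d=0$. Then (10) gives $\varphi_j=q_j=0$ for all $j$, and (9) gives $h=0$. $\square$

Finally, the result for linear programs [1, Theorem 3.3] is a special case.

**Theorem 3.3** *Suppose that Assumption 1 holds and that $f,g,h$ are affine in $x$. If $\nabla_xh$ has full column rank and $\ker J_xh\cap\ker J_xg=\{0\}$ for every test parameter, then $R$ vanishes at each of its stationary points.*

*Proof* The Hessian is zero and the definiteness condition is vacuous, so Theorem 3.1 applies. $\square$

## 4 Conclusion and Outlook

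The three stationarity theorems of [1] follow, under their original hypotheses, from equations (7)–(10). Without inequality constraints, the pointwise part of our proof is the usual argument for the nonsingularity of a KKT matrix. The inequality constraints add only the formulas (5) and (6).

Equation (10) gives the exact contribution of the complementarity residuals, where the earlier arguments give its sign. It may therefore help in estimating the residual at points that are only approximately stationary. We do not pursue this here.
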